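\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,citecolor=black,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{assumption}{Assumption}
\newtheorem{drift}{Drift Condition}
\newtheorem{minorisation}{Minorisation Condition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Gaussian Approximation\\ for High-Dimensional MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

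\begin{abstract}
\noindent
Pengel, Yang and Zhou approximate the partial sums of a Markov chain by a Brownian motion under drift and minorisation conditions, with an error that is explicit in the dimension. We give a short proof of their theorems, covering geometric and polynomial drift as well as one-step and multi-step minorisation. No strong approximation theorem and no quantitative central limit theorem is used as an input. The coupling is built from the Skorokhod embedding of random signs, a moment bound for the square root of a random matrix, and the Haar expansion. The weak and the strong approximation both follow from one maximal inequality. As by-products, the factor $d^{25/4}$ in the strong approximation drops to $d$, the conditions on the asymptotic covariance matrix disappear, and the rate under polynomial drift improves.
\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) algorithm estimates the mean $\pi(f)$ of a feature map $f:E\to\R^d$ under a target distribution $\pi$ on $E\subseteq\R^N$. It does so by averaging $f$ along a Markov chain $X$ that leaves $\pi$ invariant. Standard errors and stopping rules for such a simulation depend on the whole trajectory of
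\[
S_T=\sum_{t=0}^{T-1}\{f(X_t)-\pi(f)\},
\]
and they are commonly justified by coupling this trajectory with a Brownian motion, see \cite{JHCN,VFJ}. Let $\Sigma_f$ be the asymptotic covariance matrix and $W$ a standard $d$-dimensional Brownian motion on the same probability space as $X$. In the terminology of \cite{PYZ}, a weak, respectively strong, Gaussian approximation with prefactor $\psi$ and rate $\Psi_T$ is the statement
\begin{equation}\label{eq:def}
\lim_{T\to\infty}\P\Big(|S_T-\Sigma_f^{1/2}W_T|\le K\psi\Psi_T\Big)=1,
\qquad\text{respectively}\qquad
\limsup_{T\to\infty}\frac{|S_T-\Sigma_f^{1/2}W_T|}{\Psi_T}\le K\psi\ \text{ a.s.},
\end{equation}
where $K$ is almost surely finite and free of the dimensions $N$ and $d$.

Pengel, Yang and Zhou \cite[Theorems 3.1 and 3.2]{PYZ} obtain both approximations under drift and minorisation conditions. Their rate is $T^{1/p_0}\log T$ for one-step minorisation and $T^{1/4+1/(4(p_0-1))}$ for multi-step minorisation, where $p_0$ is determined by the drift and by the moments of $f$. The proof starts from Zaitsev's multivariate form \cite{Zaitsev} of the Koml\'os--Major--Tusn\'ady (KMT) theorem \cite{KMT} and from the central limit theorem of \cite{EMZ}, and extends both by truncation. In the one-step case it then passes from regeneration cycles to real time by the Poisson construction of Merlev\`ede and Rio \cite{MR}. That passage needs further strong approximations, for Poisson, gamma and renewal processes.

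Other known routes also start from a multivariate KMT theorem, and they do not track the dimension. Bashtova and Shashkin \cite{BS} obtain the rate $o(T^{1/p})$ for processes with independent cycles by combining \cite{Einmahl,Zaitsev} with \cite{MR} and \cite{CHS}. Li and Wu \cite{LW} obtain this rate for functions of independent innovations, by a recursive transport initialised with a coupling of G\"otze and Zaitsev.

Here we prove the theorems of \cite{PYZ} from standard martingale inequalities. The argument has three steps.
\begin{enumerate}
\item Take $2m$ independent and identically distributed (i.i.d.) vectors, and exchange the $j$th with the $(m+j)$th at random. The total is unchanged, while the difference of the two half-sums becomes a sum with random signs. Embedding the signs in Brownian motions produces a Gaussian vector that is close to this difference and \emph{exactly independent of the total}.
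\item Do this in every dyadic interval. The exact independence makes all the resulting Gaussian vectors independent, so they are the Haar coefficients of a Gaussian random walk.
\item Apply this coupling to the cycles of the chain, and also to a Brownian motion cut at suitable first passage times. The two Gaussian walks have the same law and can be identified.
\end{enumerate}
Multi-step minorisation needs only one extra blocking argument between the second and third steps.

Several of these ideas are due to others. The dyadic scheme is that of \cite{KMT}. The closest antecedent of the first two steps is the work of Fang, Su, Wang and Wang \cite[Theorem 2.3]{FSWW}, who run the scheme with random halving and couple $n$ i.i.d.\ vectors with four moments at the rate $n^{1/4}\log n$. They control each halving by a Wasserstein bound proved through the F\"ollmer process and a Hermite expansion. We use instead the martingale comparison of Eldan, Mikulincer and Zhai \cite{EMZ}, which becomes elementary when only signs have to be embedded. The first passage device of the third step appears in Li and Wu \cite[Theorem 2.15]{LW}. The block length in the multi-step case is the one chosen in \cite{PYZ}. Our contribution is the short proof of the first step for every moment order (Lemmas \ref{lem:matrix} and \ref{lem:halving}), and the resulting self-contained proof for Markov chains. Table \ref{tab:compare} shows what is gained along the way.

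\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Pengel, Yang and Zhou} & \textbf{Theorem \ref{thm:main}}\\
\hline
power of $d$, weak approximation & $d$ & $d$\\
\hline
power of $d$, strong approximation & $d^{25/4+\theta_0}$, any $\theta_0>0$ & $d$\\
\hline
conditions on $\Sigma_f$ & eigenvalue and entry bounds & none\\
\hline
\end{tabular}
\caption{Dependence on the feature space}
\label{tab:compare}
\end{table}

Section \ref{sec:prelim} recalls the drift and minorisation conditions. Section \ref{sec:results} states the approximation theorems and compares them with \cite{PYZ}. All proofs are in Section \ref{sec:proofs}.

\medskip
\noindent\textbf{Notation:} The symbol $|\cdot|$ stands for the Euclidean norm of a vector, the Frobenius norm of a matrix, or the size of a finite set. The trace norm is $|\cdot|_{\tr}$. We put $\|Y\|_r=(\E|Y|^r)^{1/r}$ and $\|f\|_{L^s(\pi)}=\pi(|f|^s)^{1/s}$. The constant hidden in $\lesssim$ depends only on the exponent $r$.

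\section{Preliminaries on MCMC}\label{sec:prelim}

Throughout, $X=(X_t)_{t\ge0}$ is an irreducible, aperiodic and stationary Markov chain on $E$, with kernel $P$ and invariant distribution $\pi$. By stationarity it is immaterial whether $S_T$ starts at $t=0$ or at $t=1$. The following conditions refer to one integer $m_0\ge1$ and one measurable set $C$ with $\pi(C)>0$. The one-step case is $m_0=1$.

\begin{drift}[geometric]\label{dr:geo}
There are $V:E\to[1,\infty)$, $\lambda\in(0,1)$ and $b>0$ such that $P^{m_0}V\le\lambda V+b\one_C$.
\end{drift}

\begin{drift}[polynomial]\label{dr:poly}
There are $V:E\to[1,\infty)$, $\eta\in(0,1)$ and $b,c>0$ such that $P^{m_0}V\le V-cV^\eta+b\one_C$.
\end{drift}

\begin{minorisation}\label{min}
There are $\alpha\in(0,1]$ and a probability measure $\nu$ such that $P^{m_0}(x,\cdot)\ge\alpha\one_C(x)\nu(\cdot)$ for all $x\in E$.
\end{minorisation}

The normalisation $V\ge1$ is the usual one \cite{MT,JR}. It is implicit in \cite{PYZ}, through the hitting time bounds used there; without a lower bound, $V\equiv0$ would satisfy both drift inequalities for every chain. Since $V\ge V^\eta$, Drift Condition \ref{dr:geo} implies Drift Condition \ref{dr:poly} with $c=1-\lambda$ and \emph{every} $\eta\in(0,1)$. It will therefore suffice to treat polynomial drift. We write $q=\eta/(1-\eta)$.

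When the dimension grows, the conditions are assumed in \cite{PYZ} to be \emph{stable}. This amounts to saying that they hold with the same constants for all large $N$.

\section{Gaussian approximation under drift and minorisation}\label{sec:results}

We use the moment conditions of \cite{PYZ}.

\begin{assumption}\label{ass}
The function $f:E\to\R^d$ satisfies one of the following:
\begin{enumerate}
\item $\max_i\pi(|f_i|^{p+\varepsilon})<\infty$, where $p>2$ and $0<\varepsilon\le1/p$;
\item $\max_i\pi(e^{tf_i})<\infty$ for all $t$ near $0$.
\end{enumerate}
\end{assumption}

The second condition covers bounded $f$ and implies the first for every $p$. Under Drift Condition \ref{dr:geo} put $p_0=p$. Under Drift Condition \ref{dr:poly} assume that one of the following cases occurs, and put
\begin{equation}\label{eq:p0}
p_0=\begin{cases}
\dfrac{pq}{p+q+\varepsilon} & \text{if } \dfrac{2p}{3p-2}<\eta\le\dfrac{p(p+\varepsilon)}{p(p+\varepsilon)+\varepsilon},\\[10pt]
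p & \text{if } \eta>\dfrac{p(p+\varepsilon)}{p(p+\varepsilon)+\varepsilon},\\[10pt]
q-\bar\epsilon & \text{if $\eta>1/2$ and Assumption \ref{ass}.2 holds,}
\end{cases}
\end{equation}
where $0<\bar\epsilon<q-1$. Finally, for $x>1$ let
\[
\gamma(x)=\frac1x\quad\text{if } m_0=1,
\qquad\qquad
\gamma(x)=\frac14+\frac1{4(x-1)}\quad\text{if } m_0>1.
\]

\begin{theorem}\label{thm:main}
Suppose that Minorisation Condition \ref{min}, one of the two drift conditions, and Assumption \ref{ass} hold. Then
\begin{equation}\label{eq:sigma}
\Sigma_f:=\lim_{T\to\infty}\frac{\Cov(S_T)}{T}
=\Var_\pi(f(X_0))+\sum_{k\ge1}\Cov_\pi(f(X_0),f(X_k))+\sum_{k\ge1}\Cov_\pi(f(X_k),f(X_0)),
\end{equation}
where the limit exists and the series converge. An extension of the probability space carries a standard $d$-dimensional Brownian motion $W$ such that, for every integer $T_0\ge1$,
\begin{equation}\label{eq:main}
\bigg\|\sup_{T\ge T_0}\frac{|S_T-\Sigma_f^{1/2}W_T|}{T^{\gamma(p_0)}}\bigg\|_2
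\le K_0\,d\,\max_i\|f_i\|_{L^s(\pi)}\,T_0^{-\delta}.
\end{equation}
Here $s=p+\varepsilon$, except in the last case of \eqref{eq:p0}, where $s<\infty$ depends only on $\eta$. The constants $K_0$ and $\delta>0$ depend only on $p,\varepsilon,\bar\epsilon$ and the drift and minorisation constants. In particular,
\begin{equation}\label{eq:as}
|S_T-\Sigma_f^{1/2}W_T|=o\big(T^{\gamma(p_0)}\big)\quad\text{almost surely.}
\end{equation}
\end{theorem}

Theorem \ref{thm:main} is a consequence of the following maximal inequality.

\begin{theorem}\label{thm:max}
Suppose that Minorisation Condition \ref{min} and Drift Condition \ref{dr:poly} hold, and that $f\in L^s(\pi)$ with $2<s<\infty$. Define $r$ and $\kappa$ by
\begin{equation}\label{eq:rkappa}
\frac1r=1-\eta+\frac\eta s,
\qquad
\kappa=\frac{m_0(\alpha+b)}{\alpha c(1-\eta)}\bigg(\frac{(b/c)^{1/\eta}+2b}{\alpha}\bigg)^{1-\eta},
\end{equation}
and assume that $r>2$. Then \eqref{eq:sigma} holds, and an extension of the probability space carries a standard Brownian motion $W$ such that, for all integers $T\ge1$,
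\begin{equation}\label{eq:max}
\Big\|\max_{1\le t\le T}|S_t-\Sigma_f^{1/2}W_t|\Big\|_r
\lesssim\kappa^2\,d^{1/2-1/r}\,\|f-\pi(f)\|_{L^s(\pi)}\,T^{\gamma(r)}\log(2T).
\end{equation}
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} contains Theorems 3.1 and 3.2 of \cite{PYZ}. Those theorems assert \eqref{eq:sigma} and \eqref{eq:def}, with $\Psi_T=T^{\gamma(p_0)}\log T$ in the one-step case and $\Psi_T=T^{\gamma(p_0)}$ in the multi-step case. Their prefactors are explicit positive functions of $d$, the moments of $f$, the condition number of $\Sigma_f$, and the drift and minorisation constants. By \eqref{eq:as}, both statements in \eqref{eq:def} hold with $K=1$ for \emph{any} positive prefactor, and hence for theirs. The dimension is not concealed in the time at which the approximation sets in: \eqref{eq:main} holds from $T_0=1$ onwards, with the same $K_0$ and $\delta$ for all $d$ and along a stable family.
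\end{remark}

\begin{remark}
We have not optimised the factor $\kappa^2$, which differs from the prefactors of \cite{PYZ}. The powers of $\alpha$ given there belong to the limit statements \eqref{eq:def}, and do not in general carry over to finite $T$ uniformly in $\alpha$. To see this, let $\pi$ be uniform on $E=C=\{-1,1\}$, let $P(x,\cdot)=(1-\alpha)\delta_x+\alpha\pi$, $V\equiv1$, $\lambda=b=1/2$ and $f(x)=x$, and take $\alpha=1/T$. Then $|S_T|\le T$ and $\Sigma_f=2T-1$. Under any coupling the error is therefore at least $T$ with probability at least $\P(|W_1|\ge2)$. The weak bound of \cite[Theorem 3.1]{PYZ} has order $T^{(3+\varepsilon/p)/p}\log T$ in this example, which is $o(T)$ for $p\ge4$.
\end{remark}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Preliminary results on regeneration}\label{sec:regen}

In this subsection the hypotheses of Theorem \ref{thm:max} are in force. We put $g=f-\pi(f)$ and assume, by homogeneity, that $\|g\|_{L^s(\pi)}=1$. The arguments are standard, see \cite{Nummelin,MT} for the splitting and \cite{JR,DFMS} for the supermartingale. We give them in full to obtain the constant $\kappa$.

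Let $Q(x,dy)=P^{m_0}(x,dy)-\alpha\one_C(x)\nu(dy)$, and let $\chi(x,\cdot)\le1$ be a jointly measurable density of $\alpha\one_C(x)\nu$ with respect to $P^{m_0}(x,\cdot)$. Given $X$, \emph{mark} the times $jm_0$, $j\ge1$, independently with probabilities $\chi(X_{(j-1)m_0},X_{jm_0})$. Let $R_0<R_1<\cdots$ be the marked times and put $\tau=R_0/m_0$. Then
\[
\P_x(X_{jm_0}\in dy,\ \tau>j)=Q^j(x,dy).
\]

\begin{lemma}\label{lem:tau}
From every starting point $\tau<\infty$ almost surely. Moreover,
\begin{equation}\label{eq:tau}
\E_\nu R_0^{q+1}\le\kappa^{q+1},
\qquad
\sum_{j\ge0}\nu Q^j=(\E_\nu\tau)\,\pi,
\qquad
\E_\pi R_0^{q}\le\kappa^{q+1}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\hat V=V+b/\alpha$ and $\hat c=c\alpha/(\alpha+b)$. Since $Q1=1-\alpha\one_C$ and $\hat V\le(1+b/\alpha)V$,
\[
Q\hat V\le\hat V-cV^\eta\le\hat V-\hat c\,\hat V^\eta.
\]
Let $a=(1-\eta)\hat c$ and $\phi_j(y)=(y^{1-\eta}+aj)^{q+1}$. As $q+1=1/(1-\eta)$, this function is increasing and concave in $y\ge0$. Concavity of $y^{1-\eta}$ gives $(y-\hat cy^\eta)^{1-\eta}\le y^{1-\eta}-a$ whenever $y\ge\hat cy^\eta>0$, that is, $\phi_{j+1}(y-\hat cy^\eta)\le\phi_j(y)$. Put $Y_j=\hat V(X_{jm_0})\one\{\tau>j\}$. By Jensen's inequality $\phi_{j\wedge\tau}(Y_{j\wedge\tau})$ is a supermartingale, and hence
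\[
\E_x(a\tau)^{q+1}\le\hat V(x).
\]
Next, $\inf_CV^\eta\le b/c$. Otherwise $V-P^{m_0}V$ would be bounded below by a positive constant, and iteration would make $P^{jm_0}V$ negative. For $x\in C$ we have $\alpha\nu(V)\le P^{m_0}V(x)\le V(x)+b$. Thus $\nu(\hat V)\le((b/c)^{1/\eta}+2b)/\alpha$, which gives the first claim in \eqref{eq:tau}.

Iterate the identity $\pi=\pi Q+\alpha\pi(C)\nu$. Since $\pi Q^j1=\P_\pi(\tau>j)\to0$, we obtain $\pi=\alpha\pi(C)\sum_j\nu Q^j$. Comparing total masses gives the second claim. That claim yields
\[
\P_\pi(\tau=n)=\frac1{\E_\nu\tau}\sum_{j\ge0}\P_\nu(\tau=n+j)\le\P_\nu(\tau\ge n).
\]
So $\E_\pi\tau^q\le\E_\nu\tau^{q+1}$, and the third claim follows from the first.
\end{proof}

Given the path and the marks up to time $(j-1)m_0$, and given that $jm_0$ is marked, $X_{jm_0}$ has law $\nu$. Consequently the marked chain restarted at $R_k$ has law $\P_\nu$, and is independent of $R_k$ and of everything up to time $R_k-m_0$. The cycles $(X_t)_{R_{k-1}\le t<R_k}$, $k\ge1$, therefore form a stationary one-dependent sequence, which is i.i.d.\ if $m_0=1$. For $k\ge1$ define
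\[
\rho_k=R_k-R_{k-1},
\qquad
\xi_k=\sum_{t=R_{k-1}}^{R_k-1}g(X_t),
\qquad
H_k=\sum_{t=R_{k-1}}^{R_k-1}\big(1+|g(X_t)|\big).
\]
Put $\mu=\E\rho_1$, so that $1\le\mu\le\kappa$, and let $H_0(T)=\sum_{t<R_0\wedge T}(1+|g(X_t)|)$.

\begin{lemma}\label{lem:cycles}
We have $\E\xi_1=0$, $\|H_1\|_r\le2\kappa$ and $\|H_0(T)\|_r\le2\kappa T^{1/r}$.
\end{lemma}

\begin{proof}
For $\varphi\in L^1(\pi)$, the Markov property and \eqref{eq:tau} give
\[
\E_\nu\sum_{t<R_0}\varphi(X_t)=\sum_{j\ge0}\sum_{i<m_0}\nu Q^jP^i\varphi=\mu\,\pi(\varphi).
\]
In particular $\E\xi_1=0$. Now take $\varphi=(1+|g|)^s$, for which $\pi(\varphi)\le2^s$. By H\"older's inequality $H_1\le\rho_1^{1-1/s}(\sum_t\varphi(X_t))^{1/s}$, the sum being over the first cycle. Since $1/r=(1-1/s)/(q+1)+1/s$, a second application gives
\[
\|H_1\|_r\le\|\rho_1\|_{q+1}^{1-1/s}\big(\mu\,\pi(\varphi)\big)^{1/s}\le2\kappa.
\]
In the same way $\|H_0(T)\|_r\le\|R_0\wedge T\|_{q+1}^{1-1/s}(T\pi(\varphi))^{1/s}$. The last claim follows because $\E_\pi(R_0\wedge T)^{q+1}\le T\,\E_\pi R_0^q\le T\kappa^{q+1}$.
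\end{proof}

\subsection{Auxiliary results}

In this subsection and the next, $r\ge2$ is arbitrary. We use three standard facts. First, independent centred vectors $Y_j$ in a Euclidean space of any dimension satisfy Rosenthal's inequality \cite[Theorem 4.1]{Pinelis}:
\begin{equation}\label{eq:ros}
\Big\|\max_k\Big|\sum_{j\le k}Y_j\Big|\Big\|_r
\lesssim\Big(\sum_j\E|Y_j|^2\Big)^{1/2}+\Big(\sum_j\E|Y_j|^r\Big)^{1/r}.
\end{equation}
Second, let $B$ be a standard Brownian motion of any dimension and $\Phi$ a progressively measurable matrix process. The Burkholder--Davis--Gundy inequality \cite[Chapter 4]{DZ}, followed by Minkowski's inequality, gives
\begin{equation}\label{eq:bdg}
\Big\|\sup_u\Big|\int_0^u\Phi_t\,dB_t\Big|\Big\|_r^2\lesssim\int_0^\infty\|\Phi_t\|_r^2\,dt.
\end{equation}
In particular, a centred Gaussian vector $G$ has $\|G\|_r\lesssim\|G\|_2$. Third, we use the transfer theorem \cite[Theorem 6.10]{Kallenberg}. If $(Y',Z')$ takes values in a Borel space and $Y$ has the law of $Y'$, then $(Y,\phi(Y,U))$ has the law of $(Y',Z')$ for some measurable $\phi$, where $U$ is uniform on $[0,1]$ and independent of $Y$.

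We also make repeated use of the elementary bound
\begin{equation}\label{eq:union}
\Big\|\max_{1\le j\le n}|Y_j|\Big\|_r\le n^{1/r}\max_j\|Y_j\|_r,
\end{equation}
and of two inequalities for positive semidefinite $d\times d$ matrices:
\begin{align}
|A^{1/2}-B^{1/2}|^2&\le|A-B|_{\tr},\label{eq:ps}\\
|A^{1/2}-B^{1/2}|&\le\sqrt d+\big|(A-B)(B+I_d)^{-1/2}\big|.\label{eq:reg}
\end{align}
The first is due to Powers and St{\o}rmer \cite{PS}. If $x$ is a unit eigenvector of $A^{1/2}-B^{1/2}$ with eigenvalue $\theta$, then $|x^\top(A-B)x|=|\theta|\,x^\top(A^{1/2}+B^{1/2})x\ge\theta^2$. Summing over an orthonormal eigenbasis gives \eqref{eq:ps}.

The second is a regularised form of \cite[Lemma 1]{EMZ}. Let $(x_i)$ and $(y_j)$ be orthonormal eigenbases of $A$ and $B$, with eigenvalues $a_i$ and $b_j$. Since $0<\sqrt{u+1}-\sqrt u\le1$ for $u\ge0$,
\[
\big|\sqrt{a_i}-\sqrt{b_j}\big|\le1+\big|\sqrt{a_i+1}-\sqrt{b_j+1}\big|\le1+\frac{|a_i-b_j|}{\sqrt{b_j+1}}.
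\]
Multiplied by $|x_i^\top y_j|$, this reads
\[
|x_i^\top(A^{1/2}-B^{1/2})y_j|\le|x_i^\top y_j|+|x_i^\top(A-B)(B+I_d)^{-1/2}y_j|.
\]
Taking the $\ell^2$ norm over $(i,j)$ gives \eqref{eq:reg}.

\begin{lemma}\label{lem:matrix}
Let $w_1,\dots,w_m\in L^r$ be independent random vectors in $\R^d$, and let $A=\sum_jw_jw_j^\top$. Then
\[
\big\|A^{1/2}-(\E A)^{1/2}\big\|_r\lesssim d^{1/2-1/r}\Big(\sum_j\E|w_j|^r\Big)^{1/r}.
\]
\end{lemma}

\begin{proof}
By scaling assume that $\sum_j\E|w_j|^r=d$, so that the required bound is $\sqrt d$. Put
\[
\bar w_j=w_j\one\{|w_j|\le1\},\qquad z_j=|w_j|\one\{|w_j|>1\},\qquad \bar A=\sum_j\bar w_j\bar w_j^\top,\qquad B=\E\bar A.
\]
Both $\sum_j\E z_j^2$ and $\sum_j\E z_j^r$ are at most $d$. By \eqref{eq:ps},
\[
|(\E A)^{1/2}-B^{1/2}|\le\sqrt d,
\qquad
\|A^{1/2}-\bar A^{1/2}\|_r\le\Big\|\Big(\sum_jz_j^2\Big)^{1/2}\Big\|_r\lesssim\sqrt d.
\]
The last step is \eqref{eq:ros} for the vectors $\pm z_je_j$, where the signs are independent and fair and $(e_j)$ is the standard basis of $\R^m$.

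It remains to compare $\bar A$ with $B$. The matrices $Y_j=\bar w_j\bar w_j^\top(B+I_d)^{-1/2}$ satisfy $|Y_j|\le|(B+I_d)^{-1/2}\bar w_j|\le1$. Hence
\[
\sum_j\E|Y_j|^r\le\sum_j\E|Y_j|^2\le\tr\big(B(B+I_d)^{-1}\big)\le d.
\]
By \eqref{eq:reg} and \eqref{eq:ros}, $\|\bar A^{1/2}-B^{1/2}\|_r\le\sqrt d+\|\sum_j(Y_j-\E Y_j)\|_r\lesssim\sqrt d$.
\end{proof}

\begin{lemma}\label{lem:bm}
Let $B$ be a centred Brownian motion with any covariance matrix, and let $v=\E|B_1|^2$. For every $t\ge0$, the variable
\[
\Omega_t=\sup_{u\ge0}\Big(|B_u-B_t|-\tfrac12|u-t|\Big)
\]
satisfies $\|\Omega_t\|_r\lesssim v$.
\end{lemma}

\begin{proof}
We may assume that $v>0$. Let $\omega(a)=\sup_{|u-t|\le a}|B_u-B_t|$. Applying \eqref{eq:bdg} forwards and backwards from $t$ gives $\|\omega(a)\|_{3r}\lesssim\sqrt{va}$. Split the range $|u-t|\ge v$ at the points $a_i=2^iv$, and use the inequality $(x-y)_+\le x^3/y^2$ for $x\ge0$, $y>0$. This gives
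\[
0\le\Omega_t\le\omega(v)+4\sum_{i\ge0}\omega(2a_i)^3/a_i^2,
\qquad\text{so that}\qquad
\|\Omega_t\|_r\lesssim v+v\sum_{i\ge0}2^{-i/2}.\qedhere
\]
\end{proof}

\subsection{Preliminary results on Gaussian couplings}

Let $\zeta_1,\zeta_2,\dots$ be identically distributed centred vectors in $\R^d$, with $M=\|\zeta_1\|_r<\infty$. The next lemma replaces the conditional quantile coupling of the KMT construction.

\begin{lemma}\label{lem:halving}
Suppose that the $\zeta_j$ are independent with covariance matrix $\Gamma$. Put
\[
F=\sum_{j=1}^{2m}\zeta_j,\qquad D=\sum_{j=1}^m(\zeta_j-\zeta_{m+j}).
\]
There is a vector $G\sim\cN(0,2m\Gamma)$, which is a function of $F$, $D$ and an independent uniform variable, such that $G$ is independent of $F$ and
\[
\|D-G\|_r\lesssim d^{1/2-1/r}Mm^{1/r}.
\]
\end{lemma}

\begin{proof}
Put $v_j=\zeta_j-\zeta_{m+j}$. Let $\beta_1,\dots,\beta_m$ be standard real Brownian motions, independent of each other and of $(\zeta_j)$. Let $\sigma_j$ be the exit time of $\beta_j$ from $(-1,1)$; it has mean one and an exponential tail. Consider the martingale
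\[
Y_t=\sum_{j=1}^mv_j\,\beta_j(t\wedge\sigma_j),
\]
in a filtration $(\mathcal F_t)$ for which all the $\zeta_j$ are $\mathcal F_0$-measurable. Exchanging $\zeta_j$ with $\zeta_{m+j}$ preserves the law of the sequence, leaves $F$ unchanged, and reverses $v_j$. The $\beta_j(\sigma_j)$ are signs independent of $(\zeta_j)$, so $(F,Y_\infty)$ has the same law as $(F,D)$. By transfer, it suffices to construct $G$ for the pair $(F,Y_\infty)$.

The bracket of $Y$ is $\int A_t\,dt$, where $A_t=\sum_j\one\{t<\sigma_j\}v_jv_j^\top$. Hence $dY_t=A_t^{1/2}dB_t$ for a standard $d$-dimensional $(\mathcal F_t)$-Brownian motion $B$. Explicitly, by L\'evy's characterisation we can take $dB_t=(A_t^{1/2})^\dagger dY_t+\Pi_t\,dB'_t$, where $\dagger$ denotes the pseudo-inverse, $\Pi_t$ is the projection onto $\ker A_t$, and $B'$ is a further independent Brownian motion. Define
\[
G=\int_0^\infty(\E A_t)^{1/2}\,dB_t.
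\]
The integrand is deterministic. So $G$ is Gaussian with covariance $\int_0^\infty\E A_t\,dt=2m\Gamma$, and it is independent of $\mathcal F_0$, hence of $F$. By \eqref{eq:bdg} and Lemma \ref{lem:matrix} with $w_j=\one\{t<\sigma_j\}v_j$,
\[
\|Y_\infty-G\|_r^2
\lesssim\int_0^\infty\big\|A_t^{1/2}-(\E A_t)^{1/2}\big\|_r^2\,dt
\lesssim d^{1-2/r}M^2m^{2/r}\int_0^\infty\P(\sigma_1>t)^{2/r}\,dt.
\]
The last integral is finite and depends only on $r$.
\end{proof}

\begin{proposition}\label{prop:iid}
Suppose that the $\zeta_j$ are independent with covariance matrix $\Gamma$. An extension of the probability space carries i.i.d.\ vectors $Z_j\sim\cN(0,\Gamma)$ such that, for all $n\ge1$,
\[
\Big\|\max_{k\le n}\Big|\sum_{j\le k}(\zeta_j-Z_j)\Big|\Big\|_r\lesssim d^{1/2-1/r}Mn^{1/r}\log(2n).
\]
\end{proposition}

For $r=4$ and a fixed $n$, this follows from \cite[Theorem 2.3]{FSWW}.

\begin{proof}
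Let $I$ range over the dyadic intervals $\{i2^l+1,\dots,(i+1)2^l\}$ with $i\ge0$ and $l\ge1$. Write $I^-$ and $I^+$ for the two halves of $I$, and put $F_I=\sum_{j\in I}\zeta_j$ and $D_I=F_{I^-}-F_{I^+}$. Take independent uniform variables $U_I$. Lemma \ref{lem:halving} provides vectors $G_I\sim\cN(0,|I|\Gamma)$, where $G_I$ is a function of $(F_{I^-},F_{I^+},U_I)$.

We claim that, for each $J$, the vector $F_J$ and the vectors $G_I$ with $I\subseteq J$ are mutually independent. This is trivial for singletons. Suppose that it holds for $J^-$ and $J^+$. The two halves involve disjoint sets of the variables $\zeta_j$ and $U_I$, so $F_{J^-}$, $F_{J^+}$, $U_J$ and the $G_I$ with $I\subsetneq J$ are mutually independent. The pair $(F_J,G_J)$ is a function of the first three, and its components are independent by Lemma \ref{lem:halving}. This proves the claim. In particular, all the $G_I$ are independent.

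Let $h_I=\one_{I^-}-\one_{I^+}$. The sequences $|I|^{-1/2}h_I$ form an orthonormal basis of $\ell^2(\{1,2,\dots\})$, because a sequence orthogonal to all of them is constant and hence zero. Thus $\zeta_j=\sum_Ih_I(j)D_I/|I|$ in $L^2$. Define
\[
Z_j=\sum_Ih_I(j)\,G_I/|I|.
\]
These vectors are jointly Gaussian, and Parseval's identity shows that they are i.i.d.\ with law $\cN(0,\Gamma)$. Moreover,
\[
\sum_{j\le k}(\zeta_j-Z_j)=\sum_Ic_I(k)(D_I-G_I),
\qquad
c_I(k)=\frac1{|I|}\sum_{j\le k}h_I(j).
\]
We have $|c_I(k)|\le1\wedge(k/|I|)$, and $c_I(k)=0$ unless $k\in I$. For each $k$, therefore, only one interval of each length contributes. Exactly $\lceil n2^{-l}\rceil$ intervals of length $2^l$ meet $\{1,\dots,n\}$. By \eqref{eq:union} and Lemma \ref{lem:halving}, the norm in the statement is
\[
\lesssim d^{1/2-1/r}M\sum_{l\ge1}\big(1\wedge n2^{-l}\big)\lceil n2^{-l}\rceil^{1/r}\,2^{l/r}.
\]
Each term with $2^l\le n$ is at most $(2n)^{1/r}$. The remaining terms form a geometric series with sum $\lesssim n^{1/r}$.
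\end{proof}

The next proposition is needed only when $m_0>1$.

\begin{proposition}\label{prop:dep}
Suppose that $(\zeta_j)$ is stationary and one-dependent, and let $\Gamma=\E[\zeta_1\zeta_1^\top+\zeta_1\zeta_2^\top+\zeta_2\zeta_1^\top]$. Then the conclusion of Proposition \ref{prop:iid} holds with $n^{1/r}$ replaced by $n^{r/(4r-4)}$.
\end{proposition}

\begin{proof}
Separating even from odd indices in \eqref{eq:ros} shows that any centred one-dependent sequence $(Y_j)$ satisfies
\begin{equation}\label{eq:mz}
\Big\|\max_{k\le n}\Big|\sum_{j\le k}Y_j\Big|\Big\|_r\lesssim\sqrt n\,\max_j\|Y_j\|_r.
\end{equation}
For $i\ge0$, cut the epoch $\{2^i,\dots,2^{i+1}-1\}$ into $J=2^i/L$ blocks of length $L=2^{\lfloor i(r-2)/(2r-2)\rfloor}$. Sum the $\zeta_j$ over each block, omitting its last term. These shortened sums are independent, both within and across epochs. Within an epoch they are identically distributed, with $L^r$ norm $\lesssim M\sqrt L$. Their covariance matrix $\Gamma_L$ satisfies $|\Gamma_L-L\Gamma|_{\tr}\le5M^2$, since the difference consists of at most five matrices of the form $\E\zeta_j\zeta_k^\top$. By \eqref{eq:ps},
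\begin{equation}\label{eq:covdiff}
\big|\Gamma_L^{1/2}-(L\Gamma)^{1/2}\big|\le\sqrt5\,M.
\end{equation}

By Proposition \ref{prop:iid} and transfer, we can couple the shortened sums of the epoch with vectors $\Gamma_L^{1/2}N_1,\dots,\Gamma_L^{1/2}N_J$, where the $N_k$ are i.i.d.\ standard Gaussian. We use a new uniform variable for each epoch, so that the $N_k$ of different epochs are independent. By transfer again, there are i.i.d.\ vectors $Z_j\sim\cN(0,\Gamma)$ whose sum over the $k$th block of each epoch is $(L\Gamma)^{1/2}N_k$.

Within an epoch, a partial sum of $\zeta_j-Z_j$ splits into four parts. The $L^r$ norms of their maxima are bounded as follows, up to constants:
\begin{enumerate}
\item the coupling error of the shortened sums, by $d^{1/2-1/r}M\sqrt L\,J^{1/r}\log(2J)$;
\item the sum of the omitted terms, by $M\sqrt J$, using \eqref{eq:mz};
\item the sum of the vectors $(\Gamma_L^{1/2}-(L\Gamma)^{1/2})N_k$, by $M\sqrt J$, using \eqref{eq:mz} and \eqref{eq:covdiff};
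\item the sums of the $\zeta_j$ and of the $Z_j$ over an incomplete block, by $M\sqrt L\,J^{1/r}$, using \eqref{eq:mz} and \eqref{eq:union}.
\end{enumerate}
By the choice of $L$, both $\sqrt J$ and $\sqrt L\,J^{1/r}$ are $\lesssim2^{ir/(4r-4)}$. Summing over the epochs with $2^i\le n$ completes the proof.
\end{proof}

\subsection{Proofs of Section \ref{sec:results}}

\subsubsection{Proof of Theorem \ref{thm:max}}

\begin{proof}
We keep the notation and the normalisation of Section \ref{sec:regen}. By Lemma \ref{lem:cycles}, the vectors
\[
\zeta_k=(\xi_k,\ \rho_k-\mu)\in\R^{d+1}
\]
are centred and satisfy $\|\zeta_k\|_r\le3\kappa$. Define $\Gamma$ as in Proposition \ref{prop:dep}, so that $\tr\Gamma\le27\kappa^2$. For $m_0=1$ this is the covariance matrix of $\zeta_1$.

\smallskip
\emph{Brownian cycles.} This step is the first passage device of \cite{LW}. Let $B=(B^\xi,B^\rho)$ be a Brownian motion in $\R^d\times\R$ with covariance matrix $\Gamma/\mu$. The variables of Lemma \ref{lem:bm} then satisfy $\|\Omega_t\|_r\lesssim\kappa^2$. Put
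\[
R'_k=\inf\{u\ge0:\ u-B^\rho_u=k\mu\},
\qquad
\zeta'_k=B_{R'_k}-B_{R'_{k-1}}.
\]
Since $|B_u|\le\Omega_0+u/2$, we have $R'_1\le2\mu+2\Omega_0$ and $|\zeta'_1|\le\mu+2\Omega_0$. Hence $\E R'_1<\infty$ and $\|\zeta'_1\|_r\lesssim\kappa^2$. The $\zeta'_k$ are i.i.d.\ by the strong Markov property, and by construction
\begin{equation}\label{eq:graph}
\sum_{j\le k}\zeta'_j=\big(B^\xi_{R'_k},\ R'_k-k\mu\big).
\end{equation}
Wald's first identity gives $\E\zeta'_1=0$, so $\E R'_1=\mu$ by \eqref{eq:graph}. Wald's second identity then gives $\Cov(\zeta'_1)=(\E R'_1)\,\Gamma/\mu=\Gamma$.

\smallskip
\emph{The coupling.} Couple $(\zeta_k)$ with an i.i.d.\ $\cN(0,\Gamma)$ sequence, by Proposition \ref{prop:iid} if $m_0=1$ and by Proposition \ref{prop:dep} otherwise. Couple $(\zeta'_k)$ with such a sequence by Proposition \ref{prop:iid}. By transfer, we can realise $B$ on an extension of the space of $X$ in such a way that the two Gaussian sequences coincide. Put
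\[
\Delta_T=\max_{k\le T}\Big|\sum_{j\le k}(\zeta_j-\zeta'_j)\Big|+H_0(T)+\max_{1\le k\le T}H_k.
\]
Note that $r/(4r-4)=1/4+1/(4(r-1))\ge1/r$. The two propositions, Lemma \ref{lem:cycles} and \eqref{eq:union} therefore give
\[
\|\Delta_T\|_r\lesssim\kappa^2d^{1/2-1/r}\,T^{\gamma(r)}\log(2T).
\]

Let $1\le t\le T$. If $t\ge R_0$, choose $k<T$ with $R_k\le t<R_{k+1}$; otherwise take $k=0$. In both cases $S_t$ differs from $\sum_{1\le j\le k}\xi_j$, and $t$ differs from $\sum_{1\le j\le k}\rho_j$, by at most $H_0(T)+H_{k+1}$. The two components of \eqref{eq:graph} now show that
\[
|S_t-B^\xi_{R'_k}|\le\Delta_T
\qquad\text{and}\qquad
|t-R'_k|\le\Delta_T.
\]
By the definition of $\Omega_t$, it follows that
\[
|S_t-B^\xi_t|\le\tfrac32\Delta_T+\Omega_t.
\]
Also $\|\max_{1\le t\le T}\Omega_t\|_r\lesssim\kappa^2T^{1/r}$ by \eqref{eq:union}. Let $\Sigma=\Cov(B^\xi_1)$ and write $B^\xi=\Sigma^{1/2}W$ with $W$ standard, using transfer if $\Sigma$ is singular. We have proved \eqref{eq:max} with $\Sigma$ in place of $\Sigma_f$. As $\gamma(r)<1/2$, this implies $\|S_T-B^\xi_T\|_2=o(\sqrt T)$. Hence $\Cov(S_T)/T\to\Sigma$, that is, $\Sigma=\Sigma_f$.

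\smallskip
\emph{The covariance series.} The matrices $\Cov(S_T)/T$ are the Ces\`aro means of the partial sums of the right-hand side of \eqref{eq:sigma}, so it remains to prove that the series converge. Their terms are $\pi(g\,(P^kg)^\top)$ and its transpose. It is therefore enough to show that $\sum_kP^kg$ converges in $L^{s'}(\pi)$, where $s'=s/(s-1)$.

We use the standard regenerative solution of Poisson's equation. Put $\bar g=\sum_{i<m_0}P^ig$ and $\hat g=\sum_{j\ge0}Q^j\bar g$. By the inequalities of Jensen and H\"older, and by \eqref{eq:tau},
\[
\|Q^j\bar g\|_{L^{s'}(\pi)}\le m_0\,\P_\pi(\tau>j)^{1-2/s}=O\big(j^{-q(1-2/s)}\big).
\]
The condition $r>2$ is equivalent to $q(1-2/s)>1$, so $\hat g\in L^{s'}(\pi)$. By \eqref{eq:tau} again, $\nu(\hat g)=(\E_\nu\tau)\pi(\bar g)=0$. Thus $P^{m_0}\hat g=Q\hat g=\hat g-\bar g$, and
\[
\sum_{k<nm_0}P^kg=\hat g-P^{nm_0}\hat g.
\]
For an irreducible aperiodic chain with invariant distribution $\pi$, $P^k(x,\cdot)\to\pi$ in total variation for $\pi$-almost every $x$ \cite[Chapter 13]{MT}. Approximation by bounded functions gives $P^k\varphi\to\pi(\varphi)$ in $L^{s'}(\pi)$ for every $\varphi\in L^{s'}(\pi)$. Applied to $\hat g$ and to $g$, this proves the required convergence.
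\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
We first check that Theorem \ref{thm:max} applies with some $r>\max(2,p_0)$.

Under Drift Condition \ref{dr:geo}, take $s=p+\varepsilon$, $c=1-\lambda$, and $\eta$ so close to one that $r>p$.

In the first two cases of \eqref{eq:p0}, take $s=p+\varepsilon$ and note that
\[
\frac1r=\eta\Big(\frac1q+\frac1s\Big)<\frac1q+\frac1s.
\]
In the first case the right-hand side is smaller than $(q+s)/(pq)=1/p_0$. It is also smaller than $1/2$, because $\eta>2p/(3p-2)$ means that $1/q<1/2-1/p$. In the second case the condition on $\eta$ says precisely that $1/q+1/s<1/p$.

In the third case $f$ has moments of all orders and $q>1$. Since $r\to q+1$ as $s\to\infty$, we can choose $s$ such that $r>\max(2,q)$.

Now put $\delta=(\gamma(p_0)-\gamma(r))/2$, which is positive because $\gamma$ is strictly decreasing. Minkowski's inequality gives $\|f-\pi(f)\|_{L^s(\pi)}\le2\sqrt d\,\max_i\|f_i\|_{L^s(\pi)}$. Apply \eqref{eq:max} on each of the ranges $2^jT_0\le T<2^{j+1}T_0$. The left-hand side of \eqref{eq:main} is then
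\[
\lesssim\kappa^2\,d\,\max_i\|f_i\|_{L^s(\pi)}\sum_{j\ge0}(2^jT_0)^{-2\delta}\log(2^{j+2}T_0).
\]
The sum is at most $T_0^{-\delta}$ times a constant depending on $\delta$, which proves \eqref{eq:main}. The supremum in \eqref{eq:main} is non-increasing in $T_0$ and tends to zero in $L^2$. It therefore tends to zero almost surely, which is \eqref{eq:as}.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BS} E. Bashtova and A. Shashkin. Strong Gaussian approximation for cumulative processes with heavy tails. arXiv:2007.15481, 2020.

\bibitem{CHS} M. Cs\"org\H{o}, L. Horv\'ath and J. Steinebach. Invariance principles for renewal processes. \emph{Ann. Probab.}, 15:1441--1460, 1987.

\bibitem{DZ} G. Da Prato and J. Zabczyk. \emph{Stochastic Equations in Infinite Dimensions}. Cambridge University Press, second edition, 2014.

\bibitem{DFMS} R. Douc, G. Fort, E. Moulines and P. Soulier. Practical drift conditions for subgeometric rates of convergence. \emph{Ann. Appl. Probab.}, 14:1353--1377, 2004.

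\bibitem{Einmahl} U. Einmahl. Extensions of results of Koml\'os, Major, and Tusn\'ady to the multivariate case. \emph{J. Multivariate Anal.}, 28:20--68, 1989.

\bibitem{EMZ} R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.}, 48:2494--2524, 2020.

\bibitem{FSWW} X. Fang, Z.-Y. Su, J. Wang and X. Wang. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354, 2026.

\bibitem{JR} S. F. Jarner and G. O. Roberts. Polynomial convergence rates of Markov chains. \emph{Ann. Appl. Probab.}, 12:224--247, 2002.

\bibitem{JHCN} G. L. Jones, M. Haran, B. S. Caffo and R. Neath. Fixed-width output analysis for Markov chain Monte Carlo. \emph{J. Amer. Statist. Assoc.}, 101:1537--1547, 2006.

\bibitem{Kallenberg} O. Kallenberg. \emph{Foundations of Modern Probability}. Springer, second edition, 2002.

\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete}, 32:111--131, 1975.

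\bibitem{LW} X. Li and W. B. Wu. Sharp dependence conditions for Koml\'os--Major--Tusn\'ady approximation of stationary processes. arXiv:2612.25775, 2026.

\bibitem{MR} F. Merlev\`ede and E. Rio. Strong approximation for additive functionals of geometrically ergodic Markov chains. \emph{Electron. J. Probab.}, 20(14):1--27, 2015.

\bibitem{MT} S. P. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Cambridge University Press, second edition, 2009.

\bibitem{Nummelin} E. Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete}, 43:309--318, 1978.

\bibitem{PYZ} A. Pengel, J. Yang and Z. Zhou. Gaussian approximation and output analysis for high-dimensional MCMC. arXiv:2407.05492, 2024.

\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.

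\bibitem{PS} R. T. Powers and E. St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.}, 16:1--33, 1970.

\bibitem{VFJ} D. Vats, J. M. Flegal and G. L. Jones. Multivariate output analysis for Markov chain Monte Carlo. \emph{Biometrika}, 106:321--337, 2019.

\bibitem{Zaitsev} A. Yu. Zaitsev. The accuracy of strong Gaussian approximation for sums of independent random vectors. \emph{Russian Math. Surveys}, 68:721--761, 2013.

\end{thebibliography}

\end{document}
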